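# Spectral Truncation Kernels on the Circle See Exactly the Jordan Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral truncation kernels replace functions by Toeplitz matrices, multiply the matrices, and map the product back to a function. We ask how much of the order of the factors survives this procedure. On the circle, the polynomials that give the zero output at every truncation level are exactly those orthogonal to all Jordan polynomials. Equivalently, we determine all linear relations among traces of products of Toeplitz matrices that hold in every size. Thus every such kernel can be computed with the commutative product $AB+BA$ alone, and the 24 orderings of four factors span a space of dimension 11. Among finite frequency sets, the relations characterize arithmetic progressions. For large convex frequency sets in higher dimensions, at most the reversal of a product is lost. We also show that, at large truncation levels, no nonzero combination of orderings of the product kernel is positive definite for all base kernels.

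**Keywords:** Kernel methods, Spectral truncation, Toeplitz matrix, Trace identity, Jordan algebra

## 1. Introduction

Kernels for function-valued outputs have to describe how different points of the function domain interact. Hashimoto et al. (2026) obtained such interactions from the spectral truncation of Connes and van Suijlekom (2021). A function $x$ on the circle is sent to an $n\times n$ Toeplitz matrix $R_n(x)$, and a map $S_n$ sends matrices back to functions. Their kernels are built from expressions

$$S_n\big(R_n(x_1)R_n(x_2)\cdots R_n(x_m)\big),\tag{1}$$

and they attribute the interactions to the noncommutativity of the matrix product.

However, $S_n$ maps a space of dimension $n^2$ onto one of dimension $2n-1$, so different products may have the same output. This raises a question: *which linear relations hold among the $m!$ orderings of (1)?*

One relation is elementary. Toeplitz matrices are symmetric about the antidiagonal, so reversing the product does not change (1). One might expect no other relation for large $n$. In fact there are others for every $n$, starting at $m=4$, and they are governed by the free special Jordan algebra. To our knowledge, neither the question nor this connection has appeared before.

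The main contributions are the following.

- We determine all relations that hold for every $n$. In degree $m$, they are the only relations once $n\ge m-1$ (Theorem 3). For weighted truncations we find the exact threshold $m\le 2n$ (Theorem 13).
- We show that a finite frequency set satisfies these relations if and only if it is an arithmetic progression (Theorem 9).
- We deduce a normal form for polynomial models and an obstruction to positive definiteness (Section 4).
- We answer the same question for convex frequency sets on higher-dimensional tori (Theorem 14).

Table 1 summarizes the answers. Section 2 gives background, and Section 3 treats the circle. Section 4 applies the result to kernels, Section 5 treats other truncations, and Section 6 states what remains open. Proofs are collected in Appendix A.

**Table 1.** Dimension of the span of the $m!$ orderings of (1) for large $n$.

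| Truncation | Polynomials distinguished | $m=2$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Circle | Jordan | 1 | 3 | 11 | 55 | 330 | 2345 |
| Cube or ball, dimension $\ge2$ | Reversible | 1 | 3 | 12 | 60 | 360 | 2520 |
| Nonsymmetric convex body | All | 2 | 6 | 24 | 120 | 720 | 5040 |
| Sphere | All | 2 | 6 | 24 | 120 | 720 | 5040 |

## 2. Preliminaries

### 2.1 Spectral truncation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T^\nu$ use the normalized Haar measure, and $e_r(t)=\mathrm e^{\mathrm ir\cdot t}$. For a finite nonempty set $\Lambda\subset\mathbb Z^\nu$, let $v(t)$ be the column vector $(\mathrm e^{-\mathrm ij\cdot t})_{j\in\Lambda}$. For $x\in C(\mathbb T^\nu)$ and $A\in\mathbb C^{\Lambda\times\Lambda}$, put

$$R_\Lambda(x)=\int x(t)\,v(t)v(t)^*\,\mathrm dt,\qquad S_\Lambda(A)(z)=\frac{v(z)^*Av(z)}{|\Lambda|}.$$

For $\Lambda=\{0,\dots,n-1\}$ these are the maps $R_n$ and $S_n$ of Hashimoto et al. (2026). The range of $R_n$ is the $(2n-1)$-dimensional space of Toeplitz matrices, and

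$$\int x(z)\,S_n(A)(z)\,\mathrm dz=\frac1n\operatorname{tr}\big(R_n(x)A\big).\tag{2}$$

### 2.2 Jordan and Lie polynomials

Let $\mathcal F$ be the algebra of complex polynomials in noncommuting variables $X_1,X_2,\dots$. Orthogonality refers to the bilinear form $\langle\cdot,\cdot\rangle$ for which the words are orthonormal. Put $u\circ w=uw+wu$ and $[u,w]=uw-wu$. The space $\mathcal J$ of *Jordan polynomials* is the smallest subspace that contains the variables and is closed under $\circ$. *Lie polynomials* are defined in the same way from $[\cdot,\cdot]$.

Unless stated otherwise, $m\ge2$. An *ordering* is a permutation $\sigma$ of $\{1,\dots,m\}$. We write $X_\sigma=X_{\sigma(1)}\cdots X_{\sigma(m)}$ and set $\sigma(0)=\sigma(m+1)=0$. Let $\mathcal P_m$ be the span of the $X_\sigma$. Let $\mathcal J_m$ and $\mathcal L_m$ be its subspaces of Jordan and Lie polynomials. Let $\mathcal H_m$ be its subspace of *reversible* polynomials, which are those fixed by reversing every word.

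We have $\mathcal J_m\subseteq\mathcal H_m$. Since $\mathcal J_m$ has a real basis, $\mathcal P_m=\mathcal J_m\oplus\mathcal J_m^\perp$. Every Jordan monomial in $\mathcal P_m$ is fixed by some transposition of variables. Hence the standard polynomial $s_m=\sum_\sigma\operatorname{sgn}(\sigma)X_\sigma$ lies in $\mathcal J_m^\perp$.

Cohn (1954) proved that a reversible polynomial without constant term in at most three variables is Jordan, and that this fails for four variables. Mashurov and Sartayev (2026) gave a formula for the orthogonal projection onto $\mathcal J_m$ and computed $\dim\mathcal J_m$ for $m\le12$. The first row of Table 1 uses these known dimensions.

### 2.3 Existing results on identities

The least degree of a polynomial identity of $n\times n$ matrices is $2n$ (Amitsur and Levitzki, 1950). The same holds for symmetric matrices; see Ma and Racine (1990). Razmyslov (1974) and Procesi (1976) described the trace identities of full matrix algebras. No nontrivial linear relation among traces of cyclically distinct orderings holds for matrices of every size. For symmetric matrices the only such relations come from reversal. Theorem 3 is the corresponding statement for Toeplitz matrices.

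The closest earlier work we know is that of Martin (2006), who found generators for the polynomial relations among the slopes determined by points in the plane. Our problem reduces to the relations among products of slopes along Hamiltonian cycles. Our first new identity corresponds to Martin's relation on four points. The identification of these relations with $\mathcal J_m^\perp$ in every degree appears to be new.

Our proofs use several known ideas:

- Counting confined walks to compute traces of Toeplitz products goes back to Kac (1954).
- Lemma 7 is a form of the relations for Parke–Taylor factors (Kleiss and Kuijf, 1989; Del Duca et al., 2000).
- Lemma 8 rests on the construction of Lie algebras from Jordan algebras by Tits (1962).
- Cyclic products of Christoffel–Darboux kernels are written as traces of $2\times2$ matrices by Bergère and Eynard (2009).

We include proofs of the forms we need.

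## 3. Identities of Spectral Truncation on the Circle

**Definition 1.** A polynomial $c=\sum_\sigma c_\sigma X_\sigma\in\mathcal P_m$ is an *identity* for $\Lambda$ if
$$S_\Lambda\big(c(R_\Lambda(x_1),\dots,R_\Lambda(x_m))\big)=0\quad\text{for all }x_1,\dots,x_m\in C(\mathbb T^\nu).$$
The space of identities is denoted by $\mathcal I_m(\Lambda)$, or by $\mathcal I_{n,m}$ when $\Lambda=\{0,\dots,n-1\}$.

By (2), $c\in\mathcal I_{n,m}$ means that $\operatorname{tr}(T_0\,c(T_1,\dots,T_m))=0$ for all $n\times n$ Toeplitz matrices $T_0,\dots,T_m$.

We use two tests for identities. The first uses the function

$$F_{\Lambda,c}(t_0,\dots,t_m)=\frac1{|\Lambda|}\sum_\sigma c_\sigma\prod_{j=0}^m v(t_{\sigma(j)})^*v(t_{\sigma(j+1)}).$$

For the second, fix steps $r=(r_1,\dots,r_m)$. A *walk with ordering $\sigma$* is a sequence $w_0,\dots,w_m$ with $w_j-w_{j-1}=r_{\sigma(j)}$. Let $N_\sigma(r)$ be the number of such walks contained in $\Lambda$.

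**Lemma 2.** *The following are equivalent: (a) $c\in\mathcal I_m(\Lambda)$; (b) $F_{\Lambda,c}=0$; (c) $\sum_\sigma c_\sigma N_\sigma(r)=0$ for all $r\in(\mathbb Z^\nu)^m$.*

The main result is the following.

**Theorem 3.** *Let $n\ge1$ and $m\ge2$.*

1. *$\mathcal J_m^\perp\subseteq\mathcal I_{n,m}$.*
2. *If $m\le n+1$, then $\mathcal I_{n,m}=\mathcal J_m^\perp$.*
3. *If $m>2n$, then $\mathcal I_{n,m}\ne\mathcal J_m^\perp$.*

*In particular, $\operatorname{tr}(T_0\,c(T_1,\dots,T_m))$ vanishes for Toeplitz matrices of every size if and only if $c\in\mathcal J_m^\perp$.*

**Example 4.** For $m=2,3$ we have $\mathcal J_m=\mathcal H_m$, so reversal is the only relation that holds for all $n$. For $m=4$, the polynomial $s_4$ is reversible and spans the orthogonal complement of $\mathcal J_4$ in $\mathcal H_4$. Thus there is exactly one further relation:
$$\sum_\sigma\operatorname{sgn}(\sigma)\,S_n\big(R_n(x_{\sigma(1)})R_n(x_{\sigma(2)})R_n(x_{\sigma(3)})R_n(x_{\sigma(4)})\big)=0.$$

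The theorem also has a purely combinatorial form. For $r\in\mathbb Z^m$, let $\rho_\sigma(r)=\max_jw_j-\min_jw_j$ be the range of a walk with ordering $\sigma$.

**Corollary 5.** *For every $r\in\mathbb Z^m$ and every integer $h\ge0$, the sum $\sum_{\sigma:\,\rho_\sigma(r)=h}X_\sigma$ is a Jordan polynomial, and these sums span $\mathcal J_m$. In particular, exactly half of the orderings with a given range are even.*

For example, the steps $(3,-2,1,-4)$ give ranges $4$, $5$ and $6$ for $8$, $4$ and $12$ orderings, respectively. Of these, $4$, $2$ and $6$ are even.

### 3.1 Slopes and Jordan polynomials

Up to a monomial factor, $v(t)^*v(t')$ is the slope of a chord of the curve $b=a^n$, where $a=\mathrm e^{\mathrm it}$. We therefore consider arbitrary points $(a_i,b_i)\in\mathbb C^2$, $0\le i\le m$, with distinct $a_i$, and put

$$W(a,b)=\sum_\sigma\bigg(\prod_{j=0}^m\frac{b_{\sigma(j+1)}-b_{\sigma(j)}}{a_{\sigma(j+1)}-a_{\sigma(j)}}\bigg)X_\sigma,\qquad G_c(a,b)=\langle c,W(a,b)\rangle.$$

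**Proposition 6.** *The polynomials $W(a,b)$ span $\mathcal J_m$. Hence $G_c=0$ if and only if $c\in\mathcal J_m^\perp$.*

The proof treats denominators and numerators separately. The denominators produce Lie polynomials.

**Lemma 7.** *For $m\ge1$, the polynomials*
$$L_a=\sum_\sigma\frac{X_\sigma}{\prod_{j=0}^m(a_{\sigma(j+1)}-a_{\sigma(j)})},$$
*with $a_0,\dots,a_m$ distinct, span $\mathcal L_m$.*

The numerators are traces of products in $\mathfrak{sl}_2$, the space of traceless $2\times2$ matrices. Such traces turn Lie polynomials into Jordan polynomials.

**Lemma 8.** *The polynomials*
$$\sum_\sigma\langle L,X_\sigma\rangle\operatorname{tr}(A_0A_{\sigma(1)}\cdots A_{\sigma(m)})\,X_\sigma,$$
*with $L\in\mathcal L_m$ and $A_0,\dots,A_m\in\mathfrak{sl}_2$, span $\mathcal J_m$.*

### 3.2 Characterization of arithmetic progressions

Theorem 3 has a converse, and it can be restated as a closure property. A *Jordan algebra of matrices* is a subspace $J\subseteq\mathbb C^{K\times K}$ closed under $\circ$. For a matrix-valued function $x=\sum_kx_kA_k$, let $R_\Lambda(x)=\sum_kR_\Lambda(x_k)\otimes A_k$, and let $S_\Lambda$ act on the first tensor factor.

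**Theorem 9.** *For a finite nonempty set $\Lambda\subset\mathbb Z^\nu$, the following are equivalent.*

- *(a) $\Lambda$ is an arithmetic progression.*
- *(b) $\mathcal J_m^\perp\subseteq\mathcal I_m(\Lambda)$ for every $m$.*
- *(c) For every Jordan algebra of matrices $J$, every continuous $x:\mathbb T^\nu\to J$ and every $m$, the function $S_\Lambda(R_\Lambda(x)^m)$ takes values in $J$.*
- *(d) $s_2$ and $s_4$ are identities for $\Lambda$.*

Thus the two identities $s_2$ and $s_4$ force all the others.

## 4. Consequences for Spectral Truncation Kernels

### 4.1 A normal form for polynomial models

For a homogeneous polynomial $p$ of degree $m$ in $X_1,\dots,X_d$, consider the model
$$f_{n,p}(x)=S_n\big(p(R_n(x_1),\dots,R_n(x_d))\big),\qquad x\in C(\mathbb T)^d.$$
Both kernel families of Hashimoto et al. (2026) arise by evaluating such models at suitable functions. Let $\Pi p$ be the orthogonal projection of $p$ onto the Jordan polynomials of degree $m$ in $X_1,\dots,X_d$.

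**Corollary 10.** *For every $n$, we have $f_{n,p}=f_{n,\Pi p}$. If $n\ge m-1$, then $f_{n,p}=0$ only when $\Pi p=0$.*

For example, $X_1X_2X_3X_4$ can always be replaced by the Jordan polynomial $\frac12(X_1X_2X_3X_4+X_4X_3X_2X_1)-\frac1{24}s_4$. Every model can therefore be written with the commutative product $\circ$. The dependence on order that remains comes from the nonassociativity of this product. By Cohn's theorem, relations beyond reversal that hold for all $n$ need at least four input functions.

### 4.2 Orderings and positive definiteness

Let $\kappa_1,\dots,\kappa_m$ be continuous positive definite kernels on $\mathbb C$, which we call *base kernels*. For $x,y\in C(\mathbb T)$, let $\kappa_j(x,y)$ denote the function $t\mapsto\kappa_j(x(t),y(t))$. For $c\in\mathcal P_m$, put
$$k_{n,c}(x,y)=S_n\big(c(R_n(\kappa_1(x,y)),\dots,R_n(\kappa_m(x,y)))\big).$$
We have $R_n(x)^*=R_n(\bar x)$, and the conjugate of a base kernel is a base kernel. So the product kernel $k_n^{\mathrm{prod},q}$ of Hashimoto et al. (2026) is the case $m=2q$, $c=X_1\cdots X_m$.

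**Corollary 11.** *If $n\ge m-1$, then $k_{n,c}=0$ for all base kernels if and only if $c\in\mathcal J_m^\perp$.*

For $q=1$, the value used in the experiments of their Section 8, the order of the factors has no effect. For $q=2$ and $n\ge3$, exactly 11 of the 24 orderings are independent.

Hashimoto et al. (2026) ensure positive definiteness by adding a separable term to $k_n^{\mathrm{prod},q}$. One might try to avoid this term by symmetrizing over the orderings, or by using some other combination of them. This cannot work in general.

**Proposition 12.** *For each $m\ge2$ there is $n_0$ with the following property. If $n\ge n_0$ and $k_{n,c}$ is positive definite for all base kernels, then $k_{n,c}=0$ for all base kernels.*

## 5. Generalization to Other Truncations

### 5.1 Weighted truncations of the circle

Let $\omega\in C(\mathbb T)$ be strictly positive, and put $v_\omega=R_n(\omega)^{-1/2}v$. Truncating to the same frequencies in $L^2(\omega\,\mathrm dt)$ gives
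$$R_n^\omega(x)=\int x\,v_\omega v_\omega^*\,\omega\,\mathrm dt,\qquad S_n^\omega(A)=\frac{v_\omega^*Av_\omega}{v_\omega^*v_\omega}.$$
Let $\mathcal I^\omega_{n,m}$ be the corresponding space of identities. The Jordan relations persist, and over the class of all weights the threshold is exact.

**Theorem 13.** *We have $\mathcal J_m^\perp\subseteq\mathcal I^\omega_{n,m}$ for all $n$, $m$ and $\omega$. Moreover, $\bigcap_\omega\mathcal I^\omega_{n,m}=\mathcal J_m^\perp$ if and only if $m\le2n$.*

### 5.2 Higher-dimensional tori

Let $\nu\ge2$, and let $\Omega\subset\mathbb R^\nu$ be compact and convex with nonempty interior. Put $\Lambda_n=n\Omega\cap\mathbb Z^\nu$. This includes the cubes and balls in Section 9 of Hashimoto et al. (2026).

**Theorem 14.** *Fix $\Omega$ and $m$. For all sufficiently large $n$, the following hold.*

1. *If $\Omega$ is symmetric about a point of $\frac12\mathbb Z^\nu$, then $\mathcal I_m(\Lambda_n)=\mathcal H_m^\perp$.*
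2. *If $\Omega$ has no center of symmetry, then $\mathcal I_m(\Lambda_n)=0$.*

For given steps $r$, say that an ordering *fits* if some walk with that ordering lies in $\Omega$. Theorem 14 follows from a geometric lemma.

**Lemma 15.** *If $\Omega$ has a center of symmetry, there is $r\in(\mathbb R^\nu)^m$ for which exactly one ordering and its reverse fit. Otherwise, there is $r$ for which exactly one ordering fits.*

### 5.3 The sphere

For the truncation of $C(S^2)$ by coherent states (Rieffel, 2004), the answer is classical. There $R_n$ maps onto $\mathbb C^{n\times n}$ and $S_n$ is injective. The identities are therefore the polynomial identities of $\mathbb C^{n\times n}$, and there are none for $m<2n$.

## 6. Conclusion and Discussion

On the circle, spectral truncation kernels depend on a noncommutative polynomial only through its Jordan part. In degree $m$ they determine that part once $n\ge m-1$. This loss of information is specific to arithmetic progressions of frequencies. A design that must distinguish all orderings can use a nonsymmetric convex frequency set, such as a large triangle.

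Some questions at a fixed truncation level remain open. For the unweighted truncation, we have not decided whether $\mathcal I_{n,m}=\mathcal J_m^\perp$ when $n+1<m\le2n$. Theorem 13 suggests that it does. We have not described the additional identities for $m>2n$, and the thresholds in Proposition 12 and Theorem 14 are not explicit. Proposition 12 concerns all base kernels at once and does not decide positive definiteness for a particular choice.

## Appendix A. Proofs

### Proof of Lemma 2

Substituting the definitions gives

$$S_\Lambda\big(c(R_\Lambda(x_1),\dots,R_\Lambda(x_m))\big)(t_0)=\int x_1(t_1)\cdots x_m(t_m)\,F_{\Lambda,c}(t)\,\mathrm dt_1\cdots\mathrm dt_m.\tag{3}$$

Since $F_{\Lambda,c}$ is continuous, (a) and (b) are equivalent.

The $(j,l)$ entry of $R_\Lambda(e_{-r_i})$ is $1$ if $l-j=r_i$, and $0$ otherwise. So for $x_i=e_{-r_i}$, the left side of (3) is
$$|\Lambda|^{-1}\sum_\sigma c_\sigma N_\sigma(r)\,e_{-(r_1+\dots+r_m)}(t_0).$$
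Trigonometric polynomials are dense, so (a) and (c) are equivalent. ∎

### Proof of Lemma 7

We use induction on $m$. For $m=1$, $L_a$ is a nonzero multiple of $X_1$.

Let $m\ge2$ and $a'=(a_0,\dots,a_{m-1})$. For $0\le i<m$, put
$$\gamma_i=\frac1{a_m-a_i}-\frac1{a_m-a_0},$$
so that $\gamma_0=0$. Every ordering arises uniquely by inserting $m$ between two consecutive entries $i,k$ of a sequence $0,\tau(1),\dots,\tau(m-1),0$. This insertion multiplies the coefficient of $X_\tau$ in $L_{a'}$ by
$$\frac{a_k-a_i}{(a_m-a_i)(a_k-a_m)}=\gamma_i-\gamma_k.$$
Collecting the terms that contain $\gamma_i$, we obtain
$$L_a=\sum_{i=1}^{m-1}\gamma_i\,L_{a'}(X_1,\dots,[X_i,X_m],\dots,X_{m-1}).$$

For fixed $a'$, the functions $\gamma_1,\dots,\gamma_{m-1}$ of $a_m$ are linearly independent, because only $\gamma_i$ has a pole at $a_i$. By induction, the span of the $L_a$ is therefore the span of all $L(X_1,\dots,[X_i,X_m],\dots,X_{m-1})$ with $L\in\mathcal L_{m-1}$ and $1\le i<m$.

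This span is contained in $\mathcal L_m$. Conversely, in any Lie monomial in $\mathcal P_m$, the variable $X_m$ occurs in a bracket $\pm[u,X_m]$. Since $[\cdot,X_m]$ is a derivation, $[u,X_m]$ is the sum of the monomials obtained from $u$ by replacing one variable $X_i$ with $[X_i,X_m]$. Hence the span is $\mathcal L_m$. ∎

### Proof of Lemma 8

We work in the algebra $\mathbb C^{2\times2}\otimes\mathcal F$. For a nonempty set $I\subseteq\{1,\dots,m\}$, let $\mathfrak g_I$ be the span of the iterated commutators of elements $A_i\otimes X_i$, $A_i\in\mathfrak{sl}_2$, in which each $i\in I$ occurs once and no other index occurs. The space in the lemma is
$$\mathcal V=\operatorname{Span}\big\{(\operatorname{tr}\otimes\operatorname{id})\big((A_0\otimes1)Y\big)\ \big|\ A_0\in\mathfrak{sl}_2,\ Y\in\mathfrak g_{\{1,\dots,m\}}\big\}.$$
For $A,B\in\mathfrak{sl}_2$ we have $AB+BA=\operatorname{tr}(AB)1$. Therefore

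$$[A\otimes u,B\otimes w]=\tfrac12[A,B]\otimes(u\circ w)+\tfrac12\operatorname{tr}(AB)\,1\otimes[u,w].\tag{4}$$

*We first show $\mathcal V\subseteq\mathcal J_m$.* Let $\mathcal D=\{y\in\mathcal F\mid[y,\mathcal J]\subseteq\mathcal J\}$. It is closed under commutators by the Jacobi identity. It contains $[\mathcal J,\mathcal J]$, because
$$[[u,w],y]=u\circ(w\circ y)-w\circ(u\circ y).$$
By (4), the space $\mathfrak{sl}_2\otimes\mathcal J+1\otimes\mathcal D$ is then closed under commutators. It contains every $A\otimes X_i$ with $A\in\mathfrak{sl}_2$, so it contains every $\mathfrak g_I$. Since $\operatorname{tr}A_0=0$, the summand $1\otimes\mathcal D$ contributes nothing to $\mathcal V$. Thus $\mathcal V\subseteq\mathcal J\cap\mathcal P_m$.

*We next show $\mathcal J_m\subseteq\mathcal V$.* We claim that $\mathfrak{sl}_2\otimes u\subseteq\mathfrak g_I$ for each Jordan monomial $u$ that is multilinear in the variables indexed by $I$. This is clear if $|I|=1$. By (4),
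$$[A\otimes u,B\otimes w]-[B\otimes u,A\otimes w]=[A,B]\otimes(u\circ w).$$
Commutators span $\mathfrak{sl}_2$, so the claim follows by induction on $|I|$. For $I=\{1,\dots,m\}$, take $Y=A\otimes u$ with $\operatorname{tr}(A_0A)=1$. This gives $u\in\mathcal V$. ∎

### Proof of Proposition 6

For $\beta\in\mathbb C$, let
$$E(\beta)=\begin{pmatrix}\beta\\1\end{pmatrix}\begin{pmatrix}1&-\beta\end{pmatrix}=\begin{pmatrix}\beta&-\beta^2\\1&-\beta\end{pmatrix}.$$
These matrices span $\mathfrak{sl}_2$, and
$$\operatorname{tr}\big(E(b_0)E(b_{\sigma(1)})\cdots E(b_{\sigma(m)})\big)=\prod_{j=0}^m(b_{\sigma(j+1)}-b_{\sigma(j)}).$$
Thus $W(a,b)$ is the polynomial in Lemma 8 with $L=L_a$ and $A_i=E(b_i)$. That polynomial is linear in each of $L,A_0,\dots,A_m$, and the parameters $a,b_0,\dots,b_m$ vary independently. Lemmas 7 and 8 now give the result. ∎

### Proof of Theorem 3

Let $\Lambda=\{0,\dots,n-1\}$, and write $F_{n,c}=F_{\Lambda,c}$ and $a_i=\mathrm e^{\mathrm it_i}$. For $a_i\neq a_k$,
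$$v(t_i)^*v(t_k)=\sum_{j=0}^{n-1}(a_i/a_k)^j=a_k^{1-n}\,\frac{a_k^n-a_i^n}{a_k-a_i}.$$
With $a^n=(a_0^n,\dots,a_m^n)$, it follows that for distinct $a_i$,

$$nF_{n,c}(t)=(a_0\cdots a_m)^{1-n}\,G_c(a,a^n).\tag{5}$$

*Part 1.* If $c\in\mathcal J_m^\perp$, then $G_c=0$ by Proposition 6. So $F_{n,c}=0$ by (5) and continuity, and Lemma 2 applies.

*Part 2.* Let $c\in\mathcal I_{n,m}$, and put
$$\widetilde G(a,b)=G_c(a,b)\prod_{0\le i<k\le m}(a_k-a_i).$$
Since $m\ge2$, the denominator of each term of $G_c$ consists, up to sign, of distinct factors of this product. Exactly two of them contain a given $a_i$. So $\widetilde G$ is a polynomial of degree at most $m-2\le n-1$ in each $a_i$.

By Lemma 2 and (5), the polynomial $\widetilde G(a,a^n)$ vanishes for distinct unimodular $a_i$, and hence is zero. The substitution $b=a^n$ sends $a^\alpha b^\beta$ to $a^{\alpha+n\beta}$. It is injective on monomials with all $\alpha_i\le n-1$. Thus $\widetilde G=0$, and $c\in\mathcal J_m^\perp$ by Proposition 6.

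*Part 3.* Let
$$c=\sum_\pi\operatorname{sgn}(\pi)\,\big(\cdots(X_1\circ X_{\pi(2)})\circ\cdots\big)\circ X_{\pi(m)},$$
where $\pi$ runs over the permutations of $\{2,\dots,m\}$. A word beginning with $X_1$ arises only by multiplying on the right at every stage. So $X_1X_2\cdots X_m$ has coefficient $1$. Thus $c$ is a nonzero element of $\mathcal J_m$, and $c\notin\mathcal J_m^\perp$.

On the other hand, $c$ is alternating in $m-1\ge2n$ variables. It therefore vanishes on the $(2n-1)$-dimensional space of Toeplitz matrices. ∎

### Proof of Corollary 5

For $\Lambda=\{0,\dots,n-1\}$ we have $N_\sigma(r)=(n-\rho_\sigma(r))_+$. Put
$$Y_n(r)=\sum_\sigma(n-\rho_\sigma(r))_+X_\sigma,$$
which is zero for $n\le0$. By Lemma 2, the $Y_n(r)$ span $\mathcal I_{n,m}^\perp$ for each $n\ge1$. By Theorem 3, they lie in $\mathcal J_m$ and together span it.

The sum in the corollary equals $Y_{h+1}(r)-2Y_h(r)+Y_{h-1}(r)$, and each $Y_n(r)$ is a linear combination of such sums. This proves the first statement. Pairing with $s_m\in\mathcal J_m^\perp$ gives the second. ∎

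### Proof of Theorem 9

*(a) ⇒ (b).* Let $\Lambda=\{j_0+kg\mid0\le k<n\}$ with $g\ne0$. All $N_\sigma(r)$ vanish unless each $r_i$ is an integer multiple of $g$. In that case they are the counts for $\{0,\dots,n-1\}$ with the corresponding integer steps. Apply Lemma 2 and Theorem 3.

*(b) ⇒ (c).* Fix $z$. For scalar functions $x_1,\dots,x_m$, the polynomial
$$\Phi_{x_1,\dots,x_m}=\sum_\sigma S_\Lambda\big(R_\Lambda(x_{\sigma(1)})\cdots R_\Lambda(x_{\sigma(m)})\big)(z)\,X_\sigma$$
is orthogonal to $\mathcal J_m^\perp$ by (b), so it lies in $\mathcal J_m$. Write $x=\sum_kx_kA_k$ in a basis of $J$. Then
$$S_\Lambda(R_\Lambda(x)^m)(z)=\frac1{m!}\sum_{k_1,\dots,k_m}\Phi_{x_{k_1},\dots,x_{k_m}}(A_{k_1},\dots,A_{k_m})\in J.$$

*(c) ⇒ (d).* Let $\Gamma_1,\dots,\Gamma_4$ be anticommuting $4\times4$ matrices with $\Gamma_i^2=1$. Their 16 ordered products are linearly independent, and $J=\operatorname{Span}\{1,\Gamma_1,\dots,\Gamma_4\}$ is a Jordan algebra.

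For $m\in\{2,4\}$, apply (c) to $x=\sum_{i=1}^m\lambda_ix_i\Gamma_i$. The coefficient of $\lambda_1\cdots\lambda_m$ in $S_\Lambda(R_\Lambda(x)^m)$ is
$$S_\Lambda\big(s_m(R_\Lambda(x_1),\dots,R_\Lambda(x_m))\big)\,\Gamma_1\cdots\Gamma_m.$$
It takes values in $J$, while $\Gamma_1\cdots\Gamma_m\notin J$. So the scalar factor vanishes.

*(d) ⇒ (a).* We may assume $|\Lambda|\ge3$. Order $\mathbb Z^\nu$ lexicographically, and translate $\Lambda$ so that its least element is $0$. Let $g$ be its second least element and $h>g$ its greatest. Inside $\Lambda$, a step $h$ can only go from $0$ to $h$, and a step $-h$ only from $h$ to $0$. We write $\mathbf 1(\cdot)$ for the indicator of a condition.

Lemma 2, applied to $s_2$ with steps $(h,-k)$, gives $\mathbf 1(h-k\in\Lambda)=\mathbf 1(k\in\Lambda)$. Hence $\Lambda=h-\Lambda$. This has two consequences. First, $N_\sigma(r)$ is unchanged when $\sigma$ is reversed. Second, a step $g-h$ can start only at $h$ or $h-g$.

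Now apply Lemma 2 to $s_4$ with $r=(h,-h,g-h,k)$. Reversal of four letters is even, so the signed sum over the orderings with $4$ in one of the last two positions is zero. Steps 2 and 3 cannot be adjacent, since their sum is less than $-h$. Six orderings remain.

| $\sigma$ | Sign | First four points of the walk | $N_\sigma(r)$ |
|---|---|---|---|
| 2134 | $-$ | $h,\ 0,\ h,\ g$ | $\mathbf 1(k+g\in\Lambda)$ |
| 3124 | $+$ | $h-g,\ 0,\ h,\ 0$ | $\mathbf 1(k\in\Lambda)$ |
| 1243 | $-$ | $0,\ h,\ 0,\ k$ | $\mathbf 1(k=h)+\mathbf 1(k=h-g)$ |
| 2143 | $+$ | $h,\ 0,\ h,\ h+k$ | $\mathbf 1(k=0)+\mathbf 1(k=-g)$ |
| 1342 | $+$ | $0,\ h,\ g,\ g+k$ | $\mathbf 1(k=h-g)$ |
| 3142 | $-$ | $h-g,\ 0,\ h,\ h+k$ | $\mathbf 1(k=0)$ |

Summing, we obtain
$$\mathbf 1(k\in\Lambda)-\mathbf 1(k+g\in\Lambda)=\mathbf 1(k=h)-\mathbf 1(k=-g).$$
Hence $k+g\in\Lambda$ for every $k\in\Lambda\setminus\{h\}$. Since $\Lambda$ is finite, repeated addition of $g$ leads from any of its elements, including $0$, to $h$. Therefore $\Lambda=\{0,g,2g,\dots,h\}$. ∎

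### Proof of Corollary 10

For a map $\iota:\{1,\dots,m\}\to\{1,\dots,d\}$, let $\pi_\iota$ be the substitution $X_j\mapsto X_{\iota(j)}$. The full linearizations of the multihomogeneous components of $p$ are the polynomials
$$c^\iota=\sum_\sigma\langle p,\pi_\iota X_\sigma\rangle X_\sigma.$$
By polarization, $f_{n,p}=0$ if and only if every $c^\iota$ lies in $\mathcal I_{n,m}$.

We have $\langle c^\iota,u\rangle=\langle p,\pi_\iota u\rangle$ for $u\in\mathcal P_m$. The spaces $\pi_\iota\mathcal J_m$ together span the Jordan polynomials of degree $m$ in $X_1,\dots,X_d$. So every $c^\iota$ lies in $\mathcal J_m^\perp$ if and only if $\Pi p=0$.

The first claim now follows from Theorem 3(1) applied to $p-\Pi p$. The second follows from Theorem 3(2). ∎

### Proof of Corollary 11

Take $x(t)=\mathrm e^{\mathrm it}$ and $\kappa_j(\zeta,\zeta')=\psi_j(\zeta)\psi_j(\zeta')$, with $\psi_j$ real and continuous. Then $\kappa_j(x,x)$ can be any nonnegative continuous function, and such functions span $C(\mathbb T)$. So $k_{n,c}=0$ for all base kernels if and only if $c\in\mathcal I_{n,m}$. Apply Theorem 3(2). ∎

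### Proof of Proposition 12

Positive definiteness implies that $k_{n,c}(x,x)$ is a nonnegative function. With the base kernels of the preceding proof, (3) then shows that $F_{n,c}\ge0$.

Suppose the proposition fails. Then for infinitely many $n$ there is $c_n\notin\mathcal J_m^\perp$ with $F_{n,c_n}\ge0$. By Theorem 3(1), we may replace $c_n$ by its component in $\mathcal J_m$. After scaling by positive numbers and passing to a subsequence, $c_n\to c\in\mathcal J_m\setminus\{0\}$.

Take unimodular numbers $a_i,b_i$ with the $a_i$ distinct. Choose $n$th roots $a_i^{(n)}$ of $b_i$ that converge to $a_i$. Evaluating (5) at these points and passing to the limit gives
$$G_c(a,b)\prod_{i=0}^m\frac{a_i}{b_i}\ge0.$$

As a rational function of $a_0$, $G_c$ tends to zero at infinity. Since $m\ge2$, its only possible poles are simple poles at $a_1,\dots,a_m$. A function with a simple pole on the unit circle cannot be nonnegative on the circle on both sides of that pole. So $G_c$ has no poles in $a_0$, and it vanishes.

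Thus $G_c=0$ for all such unimodular arguments, and hence identically. By Proposition 6, $c\in\mathcal J_m\cap\mathcal J_m^\perp=0$, a contradiction. ∎

### Proof of Theorem 13

For an $n\times n$ matrix $B$, put $B(\zeta,\zeta')=\sum_{j,l=0}^{n-1}B_{jl}\zeta^j\zeta'^{\,l}$. The *Bezoutian* of two polynomials $f,g$ of degree at most $n$ is the matrix $B$ with
$$B(\zeta,\zeta')=\frac{f(\zeta)g(\zeta')-g(\zeta)f(\zeta')}{\zeta-\zeta'}.$$
We use the following theorem of Lander (1974); see also Heinig and Rost (1984). *An invertible matrix is a Bezoutian if and only if its inverse is a Hankel matrix.*

Let $Z$ be the matrix that reverses the coordinates. Hankel matrices are the matrices $ZT$ with $T$ Toeplitz. So the invertible Bezoutians are exactly the matrices $T^{-1}Z$ with $T$ invertible and Toeplitz.

For $T=R_n(\omega)$ and $B=T^{-1}Z$, we have $v_\omega(t_i)^*v_\omega(t_k)=a_k^{1-n}B(a_i,a_k)$. As in Lemma 2, $c\in\mathcal I^\omega_{n,m}$ if and only if the polynomial
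$$Q_c(B;a)=\sum_\sigma c_\sigma\prod_{j=0}^mB(a_{\sigma(j)},a_{\sigma(j+1)})$$
in $a$ is zero. If $B$ is the Bezoutian of $f,g$, then

$$Q_c(B;a)=G_c(a,b)\prod_{i=0}^mg(a_i)^2,\qquad b_i=\frac{f(a_i)}{g(a_i)}.\tag{6}$$

Proposition 6 gives the first assertion.

Now let $m\le2n$, and let $c$ be an identity for every $\omega$. The matrices $R_n(\omega)$ include all Hermitian Toeplitz matrices near the identity. These are Zariski dense among complex Toeplitz matrices. Since $Q_c(T^{-1}Z;a)$ is rational in $T$, it vanishes for every invertible Toeplitz matrix $T$. The pair $(\zeta^n,1)$ has the invertible Bezoutian $Z$, so (6) vanishes for all $(f,g)$ near this pair.

Fix distinct $a_0,\dots,a_m$. At $(\zeta^n,1)$, the map $(f,g)\mapsto b$ has differential
$$(\dot f,\dot g)\mapsto\big(\dot f(a_i)-a_i^n\dot g(a_i)\big)_{i=0}^m.$$
Every polynomial of degree at most $2n$ has the form $\dot f-\zeta^n\dot g$, and $m+1\le2n+1$. So the differential is onto by interpolation. Thus $G_c(a,\cdot)$ vanishes on an open set, and hence identically. By Proposition 6, $c\in\mathcal J_m^\perp$.

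Finally, the range of every $R_n^\omega$ has dimension $2n-1$. If $m>2n$, the polynomial in the proof of Theorem 3(3) is therefore an identity for every $\omega$, and it does not lie in $\mathcal J_m^\perp$. ∎

### Proof of Lemma 15

*Normalization.* Choose a linear functional $\ell$ that has a unique maximizer and a unique minimizer on $\Omega$. Almost every functional has this property, since the support function of $\Omega$ is differentiable almost everywhere. Translate $\Omega$ and rescale $\ell$ so that these points are $u$ and $-u$, with $\ell(u)=1$. If $\Omega$ has a center of symmetry, it is now $0$.

Since $\nu\ge2$, there is an extreme point $p\ne\pm u$, and $|\ell(p)|<1$. If $\Omega$ has no center, then $\Omega\not\subseteq-\Omega$, and we choose the extreme point $p$ so that $-p\notin\Omega$.

*The first $m-1$ steps.* Let $\varepsilon>0$ be small. Put $\varepsilon_0=\varepsilon_1=0$, and $\varepsilon_j=3^j\varepsilon$ for $j\ge2$. The points $(-1)^{j+1}(1-\varepsilon_j)u$, $0\le j<m$, form a walk in $\Omega$ that starts at $-u$. Its steps are
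$$r_j=(-1)^{j+1}(2-\delta_j)u,\qquad\delta_j=\varepsilon_{j-1}+\varepsilon_j,\qquad1\le j<m.$$
Here $\delta_1=0$, and $\delta_j>\sum_{i<j}\delta_i$ for $j\ge2$.

Call a walk in $\Omega$ that uses each of $r_1,\dots,r_{m-1}$ once a *zigzag*. We claim that the starting point of a zigzag determines its ordering.

Define the depth of $w\in\Omega$ as $1-|\ell(w)|\ge0$. In any walk in $\Omega$, the depths of the two endpoints of step $j<m$ add up to $\delta_j$. So step $j$ cannot lie between two steps $i,i'<j$, as this would give $\delta_j\le\delta_i+\delta_{i'}$. The ordering of a zigzag therefore decreases to $1$ and then increases. It is determined by the set $I$ of indices that precede $1$.

Step 1 must go from $-u$ to $u$, so the zigzag starts at $-u-\sum_{i\in I}r_i$. Suppose two sets give the same point. Then $\sum_{i\ge2}\eta_i(2-\delta_i)=0$, where $\eta_i=\pm1$ on their symmetric difference and $\eta_i=0$ elsewhere. For small $\varepsilon$, the even integer $2\sum\eta_i=\sum\eta_i\delta_i$ must be zero. The growth of the $\delta_i$ then forces all $\eta_i=0$. This proves the claim.

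All points of a zigzag lie on the line $\mathbb Ru$, within $O(\varepsilon)$ of $u$ or $-u$.

*The last step.* Let $F$ be the finite nonempty set of those starting points of zigzags that are near $-u$. Since $p$ is extreme, one of the two open rays from $p$ parallel to $u$ misses $\Omega$. So we can choose $f\in F$, first or last along the line, such that $p+f'-f\notin\Omega$ for all $f'\in F\setminus\{f\}$. Put $r_m=f-p$.

We have $\ell(r_m)=-1-\ell(p)+O(\varepsilon)$, which stays away from $\{-2,0,2\}$. So step $m$ cannot join two points of depth $O(\varepsilon)$. In an ordering that fits, it must come first or last, and the other steps form a zigzag.

Suppose step $m$ comes first, and let $f'$ be the starting point of the zigzag. The walk then starts at $p+f'-f$. If $f'$ is near $u$, then $\ell$ takes the value $2+\ell(p)+O(\varepsilon)>1$ at this point, which is impossible. Hence $f'\in F$, and so $f'=f$. Conversely, $f'=f$ gives a walk starting at $p\in\Omega$. By the claim, exactly one ordering with $m$ first fits.

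If $\Omega=-\Omega$, the map $(w_0,\dots,w_m)\mapsto(-w_m,\dots,-w_0)$ shows that an ordering fits exactly when its reverse does. So the only other ordering that fits is the reverse of the one just found.

If $\Omega$ has no center, a walk with step $m$ last ends within $O(\varepsilon)$ of $-p$ or of $-2u-p$. Neither point lies in the closed set $\Omega$. So no such ordering fits when $\varepsilon$ is small. ∎

### Proof of Theorem 14

Take $r$ from Lemma 15, and a walk in $\Omega$ with an ordering $\sigma_0$ that fits. Every point of $\Omega$ is a limit of points of $\Lambda_n/n$ as $n\to\infty$. Approximating the points of the walk gives integer steps $r^{(n)}$ with $r^{(n)}/n\to r$ and $N_{\sigma_0}(r^{(n)})>0$.

For each $\sigma$, the set of steps for which $\sigma$ fits in $\Omega$ is compact. So for large $n$, we have $N_\sigma(r^{(n)})=0$ whenever $\sigma$ does not fit for $r$. By relabeling the steps, $\sigma_0$ can be any ordering.

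If $\Omega$ has no center, Lemma 2 now gives $c_{\sigma_0}=0$ for every identity $c$ and every $\sigma_0$. This proves part 2.

If $\Omega$ is symmetric about $o\in\frac12\mathbb Z^\nu$, then $\Lambda_n=2no-\Lambda_n$. So all the counts $N_\sigma$ are invariant under reversal, and $\mathcal H_m^\perp\subseteq\mathcal I_m(\Lambda_n)$. Conversely, the steps $r^{(n)}$ show that in every identity, the coefficients of $\sigma_0$ and its reverse add up to zero. Thus every identity lies in $\mathcal H_m^\perp$. ∎
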